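\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Peak-Robust Voting Rules: A Counterexample and\\ a Short Proof of the Corrected Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{NY2026} state that, with an odd number $n$ of single-peaked voters and finitely many alternatives, the median rule is the only social choice correspondence satisfying efficiency, peak-robustness and tail invariance. With at least two alternatives, this is true for $n=3$ and false for every odd $n\ge5$. We give a short, self-contained proof of the correct theorem, which lists all correspondences satisfying the three axioms. They agree with the median rule unless two or more voters have their peak at the first alternative, or two or more at the last. On a line with no first and no last alternative, the original statement holds for every odd $n$, even without tail invariance. The companion characterization of quantile rules fails exactly when $n\ge5$ and there are at least three alternatives. We correct it by a direct counting argument that uses neither strategy-proofness nor Moulin's theorem.
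\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that an odd number $n\ge3$ of voters have single-peaked preferences over alternatives $a_1<\dots<a_K$, where $K\ge2$. The median peak then beats every other alternative by majority \citep{Black1948}. \citet{NY2026}, henceforth NY, ask whether robustness singles out the median among all set-valued rules. Their \textit{peak-robustness} requires a rule to choose every alternative that could, given the peaks, beat a chosen one. Their \textit{tail invariance} requires it to ignore one lowest and one highest peak. Their main theorem (NY, Theorem~1) states that these two axioms and efficiency characterize the median rule.

That statement cannot be proved at full strength, because it is false for $n\ge5$. Consider the rule
\begin{equation}\label{eq_counter}
F^\circ(P)=
\begin{cases}
\{a_1,\dots,a_K\} & \text{if at least two peaks are at $a_1$ and at least two at $a_K$,}\\
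\{\text{median peak}\} & \text{otherwise.}
\end{cases}
\end{equation}
It is efficient, since it chooses only alternatives between the extreme peaks. It is peak-robust, since in the first case nothing is left out and in the second nothing can beat the chosen alternative. It is tail invariant, since both the case and the median can be read off after one lowest and one highest peak are deleted. Yet for $n\ge5$ it is not the median rule. With five voters and two alternatives, it is majority voting with a $3$--$2$ vote declared a tie.

Our first result, Theorem~\ref{thm_main}, describes all rules that satisfy the three axioms. Its proof is short because it starts from an exact test: given the peaks, $x$ can beat $a$ if and only if $x$ and the median lie strictly on the same side of $a$. So a rule that chooses anything other than the median must choose everything from that alternative, through the median, to the far end of the line. Efficiency and tail invariance allow this only when two or more peaks sit at that end. The statement of NY follows for $n=3$, and for every odd $n$ on a line without ends.

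Our second result, Theorem~\ref{thm_weak}, treats the axioms by which NY aim to characterize quantile rules. These axioms admit further rules when $n\ge5$ and $K\ge3$. We find all of them, and recover the quantile rules by adding one condition.

Sections~\ref{sec_rules} and~\ref{sec_robust} set out the rules and the axioms. Section~\ref{sec_main} states the results. Section~\ref{sec_conclusion} locates the gaps in the original proofs and examines other readings of tail invariance. Proofs not given in the text are in the Appendix.

\subsection{Related literature}

The closest work is NY, and we know of no earlier correction of it. The model and the robustness and endpoint axioms are theirs. So are two ideas used below: completing the preferences so as to favor a given alternative, and moving the extreme peaks inward before applying efficiency. Lemmas~\ref{lem_beat}(ii) and~\ref{lem_eff}(i) are their Lemmas~1 and~2, which we reprove. The first now takes a few lines, and Theorem~\ref{thm_main} does not need it.

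Asking whether a majority comparison holds in some or in all completions of partial preferences is the approach of \citet{KL2005} to possible and necessary Condorcet winners. In the language of majority relations \citep[see][]{BL2023}, a peak-robust rule chooses a set that is dominant in every completion of the peaks.

Medians of peaks and fixed ballots are due to \citet{Moulin1980}, and their interval-valued version to \citet{KP2020}. The rules in Theorem~\ref{thm_weak} are of this kind. NY reach them by proving that each endpoint is strategy-proof and then invoking Moulin's characterization. We count directly instead. The device of pushing peaks to the ends of the line, and reading the fixed ballots off the resulting profiles, is not ours. It goes back to \citet{Moulin1980} and to the uncompromisingness of \citet{BJ1983}, and it is developed systematically by \citet{JLPV2023}. No result from these papers is assumed in our proofs.

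\section{Voting rules}\label{sec_rules}

\subsection{The median rule}

There are $n=2m+1$ voters, with $m\ge1$. Except in Proposition~\ref{prop_line}, the set of alternatives is $X=\{a_1<\dots<a_K\}$ with $K\ge2$. We write $[a,b]=\{x\in X\mid a\le x\le b\}$. A strict linear order on $X$ is \textbf{single-peaked} with peak $p$ if it ranks $x$ above $y$ whenever $y<x\le p$ or $p\le x<y$. A profile $P$ assigns such an order to each voter. We list its peaks, with repetitions, as
\[
t_1(P)\le t_2(P)\le\dots\le t_n(P),
\]
and write $c(P)=t_{m+1}(P)$ for the median peak. The argument $P$ is dropped when it is clear.

A social choice correspondence, or \textbf{rule}, assigns to each profile $P$ a nonempty set $F(P)\subseteq X$. Its least and greatest elements are $l(P)$ and $u(P)$. The \textbf{median rule} is $F(P)=\{c(P)\}$.

\begin{itemize}
\item[] \textbf{Efficiency}: $F(P)$ never contains an alternative to which all voters prefer some one other alternative.
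\end{itemize}

\subsection{Quantile rules and trimmed median correspondences}

A \textbf{quantile rule} has the form $F(P)=[t_{Q_L+1},t_{n-Q_U}]$ for fixed $Q_L,Q_U\in\{1,\dots,m\}$. We call $F$ a \textbf{trimmed median correspondence} if there are fixed ballots $\alpha_2,\dots,\alpha_m,\beta_2,\dots,\beta_m\in X$ such that, at every profile, $F(P)=[l(P),u(P)]$ with
\begin{equation}\label{eq_tmc}
\begin{aligned}
l(P)&=\med(t_2,\dots,t_{m+1},\alpha_2,\dots,\alpha_m),\\
u(P)&=\med(t_{m+1},\dots,t_{n-1},\beta_2,\dots,\beta_m).
\end{aligned}
\end{equation}
Each list has $m$ peaks and $m-1$ fixed ballots. If $j$ of the $\alpha$'s equal $a_K$ and the rest equal $a_1$, then $l=t_{j+2}$. If $j$ of the $\beta$'s equal $a_1$ and the rest equal $a_K$, then $u=t_{n-1-j}$. So the quantile rules are the rules obtained from \eqref{eq_tmc} with all fixed ballots in $\{a_1,a_K\}$.

\section{Robustness}\label{sec_robust}

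Say that $x$ \textit{can beat} $a$ at $P$ if a majority prefers $x$ to $a$ in some profile with the same peaks as $P$. Say that $x$ \textit{must beat} $a$ if this happens in every such profile. The two majority axioms of NY then read as follows.

\begin{itemize}
\item[] \textbf{Peak-robustness}: If $a\in F(P)$ and $x$ can beat $a$ at $P$, then $x\in F(P)$.
\item[] \textbf{Weak peak-robustness}: If $a\in F(P)$ and $x$ must beat $a$ at $P$, then $x\in F(P)$.
\end{itemize}

\begin{lemma}\label{lem_beat}
At any profile, $x$ can beat $a$ if and only if $x$ and $c$ are both above $a$ or both below $a$. Consequently:
\begin{itemize}
\item[(i)] $F$ is peak-robust if and only if, at every $P$, the set $A=F(P)$ satisfies
\begin{equation}\label{eq_star}
\begin{aligned}
a\in A,\ a<c&\ \Longrightarrow\ \text{$A$ contains every $x>a$},\\
a\in A,\ a>c&\ \Longrightarrow\ \text{$A$ contains every $x<a$}.
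\end{aligned}\tag{$*$}
\end{equation}
\item[(ii)] $F$ is weakly peak-robust if and only if every $F(P)$ is an interval containing $c$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry, let $x>a$. A voter with peak at or below $a$ prefers $a$ to $x$. A voter with peak $p>a$ prefers $x$ to $a$ if she ranks the alternatives $\ge p$ first, in increasing order, and then the others, in decreasing order. This ranking is single-peaked. Hence $x$ can beat $a$ exactly when a majority of the peaks exceed $a$, that is, when $c>a$. Part (i) restates this.

For (ii), let $x\ne a$. There are no majority ties, so $x$ must beat $a$ exactly when $a$ cannot beat $x$, that is, when $x$ lies weakly between $a$ and $c$. A nonempty set contains everything weakly between each of its members and $c$ exactly when it is an interval containing $c$.
\end{proof}

The remaining robustness axiom discards exactly one observation at each end, as NY specify when they introduce it. Section~\ref{sec_readings} shows that reading their formula differently does not save the theorem.

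\begin{itemize}
\item[] \textbf{Tail invariance}: $F(P)$ depends only on the trimmed list $(t_2(P),\dots,t_{n-1}(P))$.
\end{itemize}

In particular, a tail invariant rule is anonymous and depends only on the peaks.

\section{Main results}\label{sec_main}

The first theorem replaces Theorem~1 of NY, in the same model and under the same axioms.

\begin{theorem}\label{thm_main}
A rule $F$ satisfies \textit{efficiency}, \textit{peak-robustness} and \textit{tail invariance} if and only if $F(P)$ depends only on $(t_2,\dots,t_{n-1})$, is contained in $[t_2,t_{n-1}]$, and at each $P$ has one of the following forms, for some $b\in X$:
\[
\text{(a) } \{c\};\qquad
\text{(b) } X;\qquad
\text{(c) } [a_1,b],\text{ with }c=a_1;\qquad
\text{(d) } [b,a_K],\text{ with }c=a_K.
\]
\end{theorem}

The choice among the permitted sets can be made separately for each trimmed list. This settles exactly when the statement of NY holds.

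\begin{corollary}\label{cor_median}
The three axioms characterize the median rule if and only if $n=3$. For every odd $n\ge3$, a rule that satisfies them always chooses $c$, and it chooses $c$ alone whenever $a_1$ and $a_K$ are each the peak of at most one voter. In particular, the median rule is the smallest such rule and the only single-valued one.
\end{corollary}

The exceptions come from the two ends of the line. Once the ends are removed, the original statement is true.

\begin{proposition}\label{prop_line}
Let $X$ be a linearly ordered set with no least and no greatest element, such as $\mathbb Z$. For every odd $n\ge3$, a rule satisfies \textit{efficiency} and \textit{peak-robustness} if and only if it is the median rule. Adding \textit{tail invariance} changes nothing.
\end{proposition}

We return to finite $X$ and weaken peak-robustness. Here NY add two axioms on the endpoints of the chosen set.

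\begin{itemize}
\item[] \textbf{Endpoint invariance}: For $\gamma\in\{l,u\}$, if $P'$ has as many peaks below $\gamma(P)$ as $P$ has, and as many above $\gamma(P)$ as $P$ has, then $\gamma(P')=\gamma(P)$.
\item[] \textbf{Peak-monotonicity}: If one voter changes her preference and her peak weakly rises, then $l$ and $u$ weakly rise.
\end{itemize}

Theorem~2 of NY states that the five axioms below, together with anonymity, characterize the quantile rules. We omit anonymity because tail invariance implies it.

\begin{theorem}\label{thm_weak}
A rule satisfies \textit{efficiency}, \textit{weak peak-robustness}, \textit{tail invariance}, \textit{endpoint invariance} and \textit{peak-monotonicity} if and only if it is a trimmed median correspondence.
\end{theorem}

\begin{corollary}\label{cor_quantile}
These five axioms characterize the quantile rules if and only if $n=3$ or $K=2$. For all odd $n\ge3$ and all $K\ge2$, they characterize the quantile rules once $l(P)$ and $u(P)$ are also required always to be peaks at $P$.
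\end{corollary}

One rule shows that the gaps cannot be closed by combining the axioms above. Put every $\alpha_k$ at $a_{K-1}$ and every $\beta_k$ at $a_2$. Then $l=\med(t_2,a_{K-1},c)$ and $u=\med(c,a_2,t_{n-1})$, which gives
\begin{equation}\label{eq_counter2}
F^*(P)=
\begin{cases}
\{a_1,a_2\} & \text{if } a_1=c<t_{n-1},\\
\{a_{K-1},a_K\} & \text{if } t_2<c=a_K,\\
\{c\} & \text{otherwise.}
\end{cases}
\end{equation}
By Theorems~\ref{thm_main} and~\ref{thm_weak}, $F^*$ satisfies every axiom stated so far, including full peak-robustness. It is also neutral under reversal: mirroring the profile mirrors the outcome. Now let $n\ge5$, and place $m$ peaks at $a_1$ and $m+1$ at $a_K$. Then $F^*$ chooses $\{a_{K-1},a_K\}$, so it is not the median rule. If $K\ge3$, its lower endpoint is not a peak, so it is not a quantile rule. For $n\ge5$ and $K\ge3$ it therefore also refutes Proposition~3 of NY, which adds neutrality under reversal to obtain the symmetric quantile rules.

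\section{Concluding remarks}\label{sec_conclusion}

The axioms of NY determine the median except where peaks accumulate at an end of the line. We close by explaining where this case was lost, and what an invariance axiom would have to do to exclude it.

\subsection{The gaps in the original proofs}

NY's proof of their Theorem~1 first claims that $F(P)$ is either $\{c\}$ or $X$. This misses forms (c) and (d). To exclude $X$, it then passes to a profile with the same trimmed list in which $a_1$ or $a_K$ is not a peak. No such profile exists when $t_2=a_1$ and $t_{n-1}=a_K$, which is the case used by $F^\circ$.

To exclude a fixed ballot at an interior alternative, the proof of their Theorem~2 selects a profile subject to a condition on the number of fixed ballots below that alternative. This number does not depend on the profile, so the condition cannot be arranged.

\subsection{Other forms of tail invariance}\label{sec_readings}

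NY write the trimmed list as a set difference. If this is taken literally, so that all copies of the extreme peaks are deleted, then all profiles with a common peak have the same empty remainder. A tail invariant rule must then choose the same set when all peaks are $a_1$ as when all are $a_K$. No efficient rule does so, and the theorem fails in the other direction. If instead the remaining voters must keep their identities, the axiom becomes weaker than ours, and $F^\circ$ and $F^*$ still satisfy it.

More generally, any invariance axiom says that $F$ is constant on the classes of some equivalence relation on profiles. Call a profile \textit{rigid} if all its peaks coincide, or if $a_1<c<a_K$ and at least one of $a_1,a_K$ is not a peak.

\begin{proposition}\label{prop_classes}
Fix an equivalence relation on profiles. The median rule is the unique efficient and peak-robust rule that is constant on its classes if and only if $c$ is constant on each class and each class contains a rigid profile.
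\end{proposition}

For example, discarding $q$ peaks at each end fails for every $q<m$. The profile with $m+1$ peaks at $a_1$ and $m$ at $a_K$ has $t_{n-q}=a_K$, so its class contains no rigid profile. Discarding $m$ peaks at each end does work. But then every class contains a profile with all peaks at $c$, so efficiency yields the median without any use of peak-robustness.

\begin{center}
\Large\textbf{Appendix}
\end{center}
\appendix

\section{Omitted proofs}

\begin{lemma}\label{lem_eff}
(i) $F$ is efficient if and only if $F(P)\subseteq[t_1,t_n]$ for every $P$.
(ii) A tail invariant $F$ is efficient if and only if $F(P)\subseteq[t_2,t_{n-1}]$ for every $P$.
\end{lemma}

\begin{proof}
(i) All voters prefer $t_1$ to anything below it, and $t_n$ to anything above it. If $x\in[t_1,t_n]$, a voter with peak $t_1$ prefers $x$ to everything above $x$, and a voter with peak $t_n$ prefers $x$ to everything below $x$.

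(ii) Move one lowest peak to $t_2$ and one highest peak to $t_{n-1}$. The trimmed list is unchanged, and hence so is $F(P)$. Apply (i) to the new profile. The converse is immediate from (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

\begin{proof}
By Lemmas~\ref{lem_beat}(i) and~\ref{lem_eff}(ii), it suffices to show that a nonempty set $A\subseteq X$ satisfies \eqref{eq_star} if and only if it has one of the forms (a)--(d). Each of these forms clearly satisfies \eqref{eq_star}.

Conversely, suppose that $A\ne\{c\}$ satisfies \eqref{eq_star}. By symmetry we may assume that $b=\min A<c$. Then \eqref{eq_star} gives $A=[b,a_K]$. If $c=a_K$, this is form (d). Otherwise $a_K$ is a member of $A$ above $c$, and \eqref{eq_star} gives $A=X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_median}]
The median rule satisfies the axioms by Theorem~\ref{thm_main}. If $n=3$, then $[t_2,t_{n-1}]=\{c\}$, so no other rule does. If $n\ge5$, the rule $F^\circ$ in \eqref{eq_counter} satisfies them, and it chooses $X$ when two peaks are at $a_1$ and the rest at $a_K$.

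All four forms contain $c$. Forms (b)--(d) contain $a_1$ or $a_K$, and both lie outside $[t_2,t_{n-1}]$ when each is the peak of at most one voter.
\end{proof}

\subsection{Proof of Proposition \ref{prop_line}}

\begin{proof}
The proofs of Lemmas~\ref{lem_beat}(i) and~\ref{lem_eff}(i) are valid on any linearly ordered set. They show that the median rule is efficient and peak-robust, and it is plainly tail invariant. Conversely, let $F$ be efficient and peak-robust. If $F(P)$ contained some $a<c$, then by \eqref{eq_star} it would contain an alternative above $t_n$, contradicting efficiency. The case $a>c$ is symmetric. So $F(P)=\{c\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_weak}}

\begin{proof}
By Lemmas~\ref{lem_beat}(ii) and~\ref{lem_eff}(ii), the first three axioms hold if and only if $F(P)$ depends only on the trimmed list and is an interval $[l,u]$ with
\begin{equation}\label{eq_bounds}
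t_2\le l\le t_{m+1}\le u\le t_{n-1}.
\end{equation}
We treat $l$. Reversing the order of $X$ gives the argument for $u$.

Suppose that $F$ satisfies the five axioms. For $2\le k\le m$, let $\alpha_k$ be the value of $l$ when $k$ peaks are at $a_1$ and the other $n-k$ at $a_K$. This is well defined by tail invariance. Fix $P$ and put $y=l(P)$. We claim that
\[
t_k<y\ \Longrightarrow\ \alpha_k\ge y,
\qquad\qquad
t_{k+1}>y\ \Longrightarrow\ \alpha_k\le y .
\]
If $t_k<y$, move the $k$ lowest peaks to $a_1$. By endpoint invariance, $l$ stays at $y$. Then move the other peaks to $a_K$, one at a time. By peak-monotonicity, $l$ weakly rises, and it ends at $\alpha_k$. If $t_{k+1}>y$, make the same two moves in the opposite order. The first leaves $l$ at $y$ and the second weakly lowers it. This proves the claim.

Now consider the $2m-1$ entries $t_2,\dots,t_{m+1},\alpha_2,\dots,\alpha_m$. By \eqref{eq_bounds} and the claim, at least $m$ of them are $\ge y$, namely $t_{m+1}$ and one from each pair $(t_k,\alpha_k)$. At least $m$ of them are $\le y$, namely $t_2$ and one from each pair $(t_{k+1},\alpha_k)$. So $y$ is their median, as \eqref{eq_tmc} requires.

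Conversely, let $F$ be given by \eqref{eq_tmc}. It depends only on the trimmed list. The $m$ peaks form a majority of each list, so \eqref{eq_bounds} holds. Order statistics are nondecreasing in each argument, which gives peak-monotonicity. Finally, the numbers of peaks below and above an alternative $y$ determine, for every $k$, whether $t_k$ is below, at or above $y$. They therefore determine whether $y$ is the median of the list, which gives endpoint invariance.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_quantile}]
If $n=3$ there are no fixed ballots, and if $K=2$ they all lie in $\{a_1,a_K\}$. In both cases the trimmed median correspondences are exactly the quantile rules. If $n\ge5$ and $K\ge3$, the rule $F^*$ in \eqref{eq_counter2} is a trimmed median correspondence but not a quantile rule.

The endpoints of a quantile rule are always peaks. Conversely, the fixed ballots constructed in the proof above are values of $l$ or $u$ at profiles whose peaks all lie in $\{a_1,a_K\}$. If the endpoints are always peaks, these ballots lie in $\{a_1,a_K\}$, so the rule is a quantile rule.
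\end{proof}

\subsection{Proof of Proposition \ref{prop_classes}}

\begin{proof}
The median rule is constant on the classes exactly when $c$ is, so assume this. By the proof of Theorem~\ref{thm_main} and Lemma~\ref{lem_eff}(i), a rule is efficient and peak-robust exactly when each $F(P)$ is a subset of $[t_1,t_n]$ of one of the forms (a)--(d). At a rigid profile the only such set is $\{c\}$. This proves uniqueness when every class contains a rigid profile.

If some class contains none, change the median rule on that class alone. Choose $X$ there if $a_1<c<a_K$, choose $\{a_1,a_2\}$ if $c=a_1$, and choose $\{a_{K-1},a_K\}$ if $c=a_K$. Since no profile in the class is rigid, this set lies in $[t_1,t_n]$ throughout the class. We obtain a second rule with the required properties.
\end{proof}

\section{Independence of the axioms in Theorem \ref{thm_main}}

For $n\ge5$, each of the following rules violates the named axiom and satisfies the other two.

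\begin{itemize}
\item[] \textit{Efficiency}: $F(P)=X$ for every $P$.
\item[] \textit{Peak-robustness}: $F(P)=\{t_2\}$. It omits $c$ whenever $t_2<c$.
\item[] \textit{Tail invariance}: $F(P)=X$ if $t_1=a_1$ and $t_n=a_K$, and $F(P)=\{c\}$ otherwise. When all other peaks are at $a_K$, moving one peak from $a_1$ to $a_K$ changes the outcome.
\end{itemize}

For $n=3$, peak-robustness is redundant by Lemma~\ref{lem_eff}(ii).

\begin{thebibliography}{9}

\bibitem[Black(1948)]{Black1948}
Black, D. (1948). On the rationale of group decision-making. \textit{Journal of Political Economy} 56, 23--34.

\bibitem[Border and Jordan(1983)]{BJ1983}
Border, K.~C. and J.~S. Jordan (1983). Straightforward elections, unanimity and phantom voters. \textit{Review of Economic Studies} 50, 153--170.

\bibitem[Brandt and Lederer(2023)]{BL2023}
Brandt, F. and P. Lederer (2023). Characterizing the top cycle via strategyproofness. \textit{Theoretical Economics} 18. arXiv:2108.04622.

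\bibitem[Jennings et~al.(2023)]{JLPV2023}
Jennings, A.~B., R. Laraki, C. Puppe and E.~M. Varloot (2023). New characterizations of strategy-proofness under single-peakedness. \textit{Mathematical Programming}, doi:10.1007/s10107-023-02010-x. arXiv:2102.11686.

\bibitem[Klaus and Protopapas(2020)]{KP2020}
Klaus, B. and P. Protopapas (2020). On strategy-proofness and single-peakedness: median-voting over intervals. \textit{International Journal of Game Theory} 49, 1059--1080.

\bibitem[Konczak and Lang(2005)]{KL2005}
Konczak, K. and J. Lang (2005). Voting procedures with incomplete preferences. \textit{IJCAI-05 Workshop on Advances in Preference Handling}, 124--129.

\bibitem[Moulin(1980)]{Moulin1980}
Moulin, H. (1980). On strategy-proofness and single peakedness. \textit{Public Choice} 35, 437--455.

\bibitem[Nakada and Yoshimura(2026)]{NY2026}
Nakada, S. and T. Yoshimura (2026). Peak-robust voting rules. arXiv:2606.25798, version of June 2026.

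\end{thebibliography}

\end{document}
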